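# Opportunistic Scheduling of Poisson Traffic under Arbitrary Fading: The Order of the Optimal Competitive Ratio for Every Convex Energy Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider users with Poisson arrivals of known rates who share a fading channel, with one transmitter per slot. Sending $z$ packets in channel state $\mu$ costs energy $\mu f(z)$, and waiting packets incur a linear holding cost. The fading is independent of the arrivals but otherwise arbitrary, and the scheduler sees only its past and present. The benchmark knows the whole future of the channel, though not of the arrivals. For every convex increasing $f$ with $f(0)=0$, we determine the best competitive ratio, in the worst case over all such systems, up to absolute constants. If the benchmark carries $1+\eta$ times the traffic, $0\le\eta\le1$, and an additive error of $b\ge0$ packets per queue is allowed, the ratio is of order
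$$\min\{1/\eta,\ \max(\gamma(f),1/b)\}.$$
Here $\gamma(f)$ is the least $\gamma\ge1$ such that enlarging any batch by a fraction $1/\gamma$ multiplies its energy by at most $\gamma$. An explicit index policy attains this order without a channel model. When $f$ is doubling and all arrival rates are at least one, the policy is within a factor $100\gamma(f)$ of the offline optimum that also knows the arrivals, with no extra resources and no additive error.

## I. Introduction

A wireless scheduler saves energy by holding packets until the channel improves, and it pays for this in delay. When many users share the channel, it must decide in every slot who transmits and how much. Dynamic programming solves this problem in principle. However, it needs a model of the fading, and its state space is exponential in the number of users.

Borkar, Kasbekar, Pattathil and Shetty [1] cast the problem, for independent Markov channels, as a restless bandit in the sense of Whittle [2]. They proposed a numerically computed index for choosing the user and a heuristic for choosing the batch size, and supported both by simulation. They left open an explicit formula for their index and a justification of their batch rule. Behind both lies a more basic question: how close to the optimum can a simple scheduler be guaranteed to come, and how much must it know about the channel?

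In this paper we answer this question, up to absolute constants, for schedulers that know nothing about the law of the fading. The answer depends on the energy function through the single number $\gamma(f)$ (Theorem V.1). Without spare capacity, and with an additive error of one packet per queue, the best ratio is:

- of order $2^{\alpha/2}$ for $f(z)=z^\alpha$;
- finite exactly when $f$ is doubling, that is, when $f(2z)/f(z)$ is bounded;
- infinite for the Shannon cost $f(z)=2^z-1$.

For the Shannon cost, a spare load $\eta$ brings the ratio down to order $1/\eta$, and no further. The upper bounds come from one explicit rule that selects both the user and the batch (Theorem IV.1). They do not depend on the number of users, the buffer sizes, or the range, correlation and memory of the fading. In particular, they apply to the Markov decision problem of [1].

The reason a guarantee is possible is that traffic keeps arriving during a fade. A long fade is therefore expensive even for a scheduler that foresees it. To exploit this, our index uses the head-of-line waiting time minus a debt for recent service. A descending price argument then shows that the winning indices are covered by the waiting times of the packets served.

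We turn to earlier work. The energy–delay tradeoff for stationary fading was determined in the large-delay limit, up to a logarithm, in [3] and [4]. Whittle's policy is asymptotically optimal, under a stability condition, when the numbers of arms and of activations grow in proportion [5]; this excludes a single channel. Rules based on head-of-line waiting times are throughput optimal [6]. Max-Weight has order-optimal delay for i.i.d. ON/OFF channels [7].

For adversarial channels and arrivals, even stability can be unattainable [8]. Max-Weight is stable when nonzero rates are bounded above and below, but its queues can be exponential in the network size [9]. The guarantees of [10] compare with policies of bounded lookahead. The minimax bounds of [11] require the arrival rates to be supportable in every slot. Competitive ratios under adversarial fading have also been studied for age of information [12]. Without fading, a single speed-scalable server admits a 2-competitive rule for general power functions [13], and networks with Poisson arrivals and polynomial power admit network-independent ratios [14]. We know of no earlier determination of the competitive ratio for energy plus delay with many users and arbitrary fading.

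Several ingredients are borrowed. Waiting times as weights come from [6]. Subtracting energy from a weight is the drift-plus-penalty method [4], [10], and a second-order correction appears in [11]. Comparison with a more heavily loaded optimum follows [15], [16]. The pointer update is modelled on descending price search [17] and revenue covering [18]. The lower bound combines the adversary of [8] with the pairing used for the carpool problem [19].

Our index is not the Whittle index. We do not use indexability, and we make no claim about the performance of the policy of [1]. We have not optimized the constants.

Section II sets up the problem. Section III defines the policy and establishes its structural properties, which yield the performance bounds of Section IV. Section V proves the matching lower bound, and Section VI concludes.

## II. Model, Problem Formulation and Background

There are $L$ users. User $j$ has arrival rate $\Lambda_j>0$, holding cost $C_j>0$ and buffer size $M_j\in\{1,2,\dots,\infty\}$. Put $C_\Sigma=\sum_jC_j$. The queues start empty and evolve as in [1]:
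$$X^j_{n}=(X^j_{n-1}-Z^j_{n-1}+K^j_{n})\wedge M_j,\qquad n\ge1. \tag{1}$$
The $K^j_n$ are independent Poisson variables with mean $\Lambda_j$. The number of packets sent is $Z^j_n\in\{0,\dots,X^j_n\}$, and it is positive for at most one $j$ in each slot. Let $\Delta^j_n$ be the number of packets dropped in (1). We use the convention $\infty\cdot0=0$.

The energy function $f_j$ on the nonnegative integers is convex and increasing, with $f_j(0)=0<f_j(1)$. **We extend it to $[0,\infty)$ by linear interpolation.** With channel states $\mu^j_n\in(0,\infty)$, the cost over $N$ slots is $J_N=\mathcal E_N+\mathcal H_N$, where
$$\mathcal E_N=\sum_{n=1}^N\sum_j\mathbb E[\mu^j_nf_j(Z^j_n)],\qquad \mathcal H_N=\sum_{n=1}^N\sum_jC_j\,\mathbb E[X^j_n].$$
The channel process is independent of the arrivals. We condition on it and treat it as an arbitrary deterministic sequence. Our upper bounds extend to random fading by averaging, and to long-run average cost by dividing by $N$.

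All policies know the system parameters and may randomize. We distinguish three kinds:

- An *online* policy sees the arrivals and channel states up to and including the current slot.
- A *clairvoyant* policy also knows all future channel states.
- An *offline* policy also knows all future arrivals.

The optimal policy for any Markov model of the fading is a special case of a clairvoyant policy.

For $\eta\in[0,1]$, let $J^*_N(\eta)$ be the least cost of a clairvoyant policy when all arrival rates are multiplied by $1+\eta$. Then $J_N^*(0)\le J_N^*(\eta)$. Indeed, one can simulate the heavier system with dummy arrivals and copy its transmissions as far as real packets are available.

For $b\ge0$, let $\rho(f,\eta,b)$ be the infimum of the numbers $c$ with the following property. For every $L$ and all $(\Lambda_j,C_j,M_j)$, with $f_j=f$, some online policy satisfies
$$J_N\le c\,J^*_N(\eta)+b\,N\,C_\Sigma \tag{2}$$
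for every channel sequence and every $N$. The last term is the cost of holding $b$ extra packets in each queue.

Finally, define
$$\gamma(f)=\inf\{\gamma\ge1:\ f((1+1/\gamma)z)\le\gamma f(z)\ \text{ for all integers }z\ge1\}. \tag{3}$$
The infimum is attained when it is finite.

If $f(2z)\le\kappa f(z)$ for all integers $z$, then $\gamma(f)\le\kappa$. Conversely, suppose $\gamma=\gamma(f)<\infty$. For integers $z\ge2\gamma$ we have $\lfloor(1+1/\gamma)z\rfloor\ge(1+1/(2\gamma))z$, so iterating (3) shows that $f$ is doubling.

For $f(z)=z^\alpha$ with $\alpha\ge1$, convexity on $[z,2z]$ gives $f((1+1/\gamma)z)/f(z)\le1+(2^\alpha-1)/\gamma$, with equality at $z=1$. Hence
$$\gamma(f)=\tfrac12\big(1+\sqrt{2^{\alpha+2}-3}\big).$$
The quadratic and exponential costs simulated in [1] thus have $\gamma(f)\approx2.30$ and $\gamma(f)=\infty$, respectively.

## III. The Index Policy and Its Structural Properties

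### A. The Policy

Fix $\varepsilon\in(0,1]$ and put $s=1+\varepsilon$. We omit $j$ when discussing a single user, and write $m=M/\Lambda$.

Each of the $K_n$ arrivals, admitted or not, receives an independent uniform *stamp* in $(n-1,n]$. The stamps form a Poisson process of rate $\Lambda$. Each user keeps a *pointer* $\tau_n$ on the time axis and a *debt* $B'_n$, with $\tau_0=B'_0=0$.

At the start of slot $n$, set
$$A_n=n-\tau_{n-1},\qquad a_n=A_n\wedge m,\qquad B_n=(B'_{n-1}-4)^+ .$$
A stamp at distance $u\ge0$ beyond the pointer has *weight*
$$p_n(u)=(A_n-u)\wedge m-B_n-u. \tag{4}$$
The slope of $p_n$ lies in $[-2,-1]$. We check below that $p_n(0)\ge0$. Thus $p_n$ has a unique zero $u_0$, and $u_0<A_n$.

Define
$$\beta_n(p)=\Big(\max_{z\in[1,\infty)}\Big\{\frac C\varepsilon\Big(zp-\frac{2(z-1)^2}{\Lambda}\Big)-\mu_nf(z)\Big\}\Big)^+. \tag{5}$$
This function is continuous and nondecreasing. It vanishes for $p\le0$ and is strictly increasing where it is positive.

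Let $S_1<S_2<\cdots$ be the distances from $\tau_{n-1}$ to the subsequent stamps. The *index* of the user is $\beta_n(p_n(S_1))$. Let $g_n\ge0$ be the largest index among all users. The slot proceeds as follows.

1. If $g_n>0$, a user with index $g_n$ *wins*. Write its maximizer in (5) as $z=k+\phi$, with $k$ an integer and $0\le\phi<1$. Let $\ell=-\Lambda^{-1}\ln(1-\phi)$. Its pointer advances by
$$D_n=\min\{u_0,\ S_{k+1},\ S_k+\ell\}. \tag{6}$$
It sends one packet for each stamp with $S_i\le D_n$, or its whole queue if that is smaller.

2. Every other user advances its pointer by $D_n=\min\{u\ge0:\beta_n(p_n(u))\le g_n\}$.

3. Every user sets $\tau_n=\tau_{n-1}+D_n$ and $B'_n=B_n+D_n$.

Only stamps within distance $u_0<A_n$ affect these decisions, so the policy is online. Computing an index is a strictly concave maximization in one variable.

Write
$$P_n=p_n(0)=a_n-B_n,\qquad P'_n=p_n(D_n),\qquad W_n=\int_0^{D_n}p_n(u)\,du,$$
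with $P'_0=0$. Since $D_n\le u_0$, we have $P'_n\ge0$. Between slots the age grows and the debt does not, so $P_{n+1}\ge P'_n$. This proves $p_n(0)\ge0$ by induction. By construction, every user, including the winner, satisfies
$$\beta_n(P'_n)\le g_n. \tag{7}$$

### B. Consequences of Poisson Arrivals

**Lemma III.1.** *Fix a user $j$. Let $\mathcal G_t$ be the completed $\sigma$-field generated by all stamps of the other users and the stamps of $j$ in $(0,t]$. Then the pointer $\tau_n$ of $j$ is a stopping time for $(\mathcal G_t)$. The pointers and debts of all users at the end of slot $n$ are $\mathcal G_{\tau_n}$-measurable.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Put $\mathcal F=\mathcal G_{\tau_{n-1}}$. By the strong Markov property, $(S_i)$ is a Poisson process independent of $\mathcal F$.

Let $h$ be the largest index of the other users, or $0$ if there are none. Both $h$ and $p_n$ are $\mathcal F$-measurable. So is
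$$v=\min\{u\ge0:\beta_n(p_n(u))\le h\}.$$
Outside the null event $S_1=v$, user $j$ wins exactly when $S_1<v$.

If $S_1>v$, then $g_n=h$ and $D_n=v$, and all updates are determined by $\mathcal F$. In particular, a losing pointer passes no stamp.

If $S_1<v$, then $g_n$, $k$, $\ell$ and the updates of the other users are determined by $\mathcal F$ and $S_1$. The advance $D_n\ge S_1$ is given by (6).

In both cases $D_n$ and all updates are found by scanning the stamps of $j$ up to distance $D_n$ and no further. This proves the claim. ∎

**Lemma III.2.** *For every user and slot, $\mathbb E[X_n]\le\Lambda\,\mathbb E[a_n]$. Moreover,*
$$\mathbb E[g_n]+\sum_j\mathbb E[\mu^j_nf_j(Z^j_n)]\le\sum_j\frac{C_j\Lambda_j}{\varepsilon}\,\mathbb E[W^j_n]. \tag{8}$$

*Proof.* Fix a user and keep the notation $\mathcal F$. By induction, $X_n$ is at most the number of stamps in $(\tau_{n-1},n]$. Given $\mathcal F$, this number has mean $\Lambda A_n$. Since also $X_n\le M=\Lambda m$, the first claim follows.

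Let $V=\sum_{i:S_i\le D_n}p_n(S_i)$. The advance $D_n$ is a bounded stopping time for the process $(S_i)$, given $\mathcal F$. The compensation formula therefore gives
$$\mathbb E[V]=\Lambda\,\mathbb E[W_n]. \tag{9}$$
If the user loses, then $V=Z_n=0$.

Now condition on $\mathcal F$ and on a value of $S_1$ for which the user wins. Let $\xi=S_{k+1}-S_k$ and $\chi=\mathbf 1\{\xi\le\ell\}$. Then
$$\mathbb E[\chi]=\phi,\qquad \Lambda\,\mathbb E[\xi\chi]=\phi+(1-\phi)\ln(1-\phi)\le\phi^2.$$
Since $Z_n\le k+\chi$ and $f$ is linear on $[k,k+1]$, the conditional mean of $f(Z_n)$ is at most $f(z)$. By (6) and the bound on the slope of $p_n$,
$$V=\sum_{i\le k+\chi}p_n(S_i)^+\ \ge\ \sum_{i\le k+\chi}\big(p_n(S_1)-2(S_i-S_1)\big).$$
Hence the conditional mean of $V$ is at least
$$z\,p_n(S_1)-\frac{k(k-1)+2\phi(k-1)+2\phi^2}{\Lambda}\ \ge\ z\,p_n(S_1)-\frac{2(z-1)^2}{\Lambda}.$$
Here we used $k(k-1)\le2(k-1)^2$ for integers $k\ge1$.

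By (5), the conditional mean of $(C/\varepsilon)V-\mu_nf(Z_n)$ is thus at least $g_n$ whenever the user wins. Taking expectations, summing over the users and using (9) gives (8). ∎

The next lemma says that no policy can send large batches, or drop many packets, without holding many.

**Lemma III.3.** *Consider one queue with Poisson arrivals of rate $\lambda$, and let*
$$\Pi=\sum_{n=1}^N\Big(\tfrac12Z_n(Z_n-1)+M\Delta_n\Big).$$
*Under any clairvoyant policy, $\mathbb E[\Pi]\le\lambda\sum_{n\le N}\mathbb E[X_n]$. Under any offline policy, $\mathbb E[\Pi]\le2\lambda\sum_{n\le N}\mathbb E[X_n]+\lambda N/2$.*

*Proof.* Let packets enter at their stamps, if there is room, and leave at integer times. Count the pairs of packets in which the later one arrives by time $N$ and finds the earlier one in the queue. Any two packets of one batch form such a pair. A dropped packet is the later member of $M$ such pairs. So $\Pi$ is at most the number of pairs.

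Under a clairvoyant policy, the queue content just before time $t$ is predictable and at most $X_{\lceil t\rceil}$. The compensation formula gives the first bound.

For the second bound, associate with each stamp $x$ the quantity
$$F_x=\sup_{t\ge0}\big(\#\{\text{stamps in }(x,x+t]\}-2\lambda t\big).$$
It is distributed as the stationary workload, in packets, of an M/D/1 queue at load $1/2$. Its mean is $1/2$ by the Pollaczek–Khinchine formula. A packet that stays for time $t$ is the earlier member of at most $2\lambda t+F_x$ pairs. The sojourn times within $[0,N]$ add up to at most $\sum_{n\le N} X_n$. Also $\mathbb E\sum_{x\le N}F_x=\lambda N/2$. ∎

### C. A Pathwise Comparison

The key property compares the weights of one user with an arbitrary fluid queue that is fed at rate $s$.

**Lemma III.4.** *Let $y_n,y'_n,z_n,d_n$ be nonnegative numbers with $y'_0=0$, $d_n\le s$ and*
$$y_n=y'_{n-1}+s-d_n,\qquad y'_n=y_n-z_n.$$
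*Then on every sample path, with sums over $1\le n\le N$,*
$$\sum(z_nP'_n-W_n)\ \ge\ \varepsilon\sum a_n-26\sum y_n-m\sum d_n. \tag{10}$$

*Proof.* Start from the identity
$$z_nP'_n=y_nP_n-y_n(P_n-P'_n)-y'_nP'_n.$$
Since $P'_{n-1}\le P_n\le m$, we have $y_nP_n\ge y'_{n-1}P'_{n-1}+sP_n-md_n$. Also $P_n-P'_n\le2D_n$. Summing gives
$$\sum z_nP'_n\ge s\sum(a_n-B_n)-m\sum d_n-2\sum y_nD_n-y'_NP'_N. \tag{11}$$

Next, let $\Psi(x)=\int_0^x(u\wedge m)\,du$ and $Q=\frac12\sum(B_n'^2-B_n^2)$. By (4),
$$\sum W_n=\sum\big(\Psi(A_n)-\Psi(A_n-D_n)\big)-Q.$$
We have $A_1=1$, $A_n-D_n=A_{n+1}-1$ and $\Psi(A_n)-\Psi(A_n-1)\le a_n$. Moreover $0\le P'_N\le(A_N-D_N)\wedge m$, so $\Psi(A_N-D_N)\ge P_N'^2/2$. Therefore
$$\sum W_n\le\sum a_n-\tfrac12P_N'^2-Q. \tag{12}$$

Since $y_n'^2-y_{n-1}'^2\le y_n^2-y_{n-1}'^2\le2sy_n$, the boundary terms satisfy
$$y'_NP'_N-\tfrac12P_N'^2\le\tfrac12y_N'^2\le s\sum y_n.$$
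Subtracting (12) from (11), we obtain
$$\sum(z_nP'_n-W_n)\ge\varepsilon\sum a_n-m\sum d_n-s\sum y_n+\Big[Q-s\sum B_n-2\sum y_nD_n\Big]. \tag{13}$$

It remains to bound the bracket. If $B_n>0$, then $B'_{n-1}=B_n+4$. Hence
$$Q\ge\tfrac12\sum(B_{n-1}'^2-B_n^2)\ge4\sum B_n,$$
and so $s\sum B_n\le Q/2$.

Define $\Theta(y,B)=2\big((y-B/4)^+\big)^2$. Integrate the inequality $y_n\le B/4+(y_n-B/4)^+$ over $B\in[B_n,B'_n]$. This gives
$$y_nD_n\le\tfrac18(B_n'^2-B_n^2)+\Theta(y_n,B_n)-\Theta(y_n,B'_n).$$
Now $\Theta(y_n,B'_n)\ge\Theta(y'_n,B'_n)\ge0$ and $\Theta(y'_0,B'_0)=0$. Thus
$$\sum y_nD_n\le\frac Q4+\sum\big(\Theta(y_n,B_n)-\Theta(y'_{n-1},B'_{n-1})\big).$$
From $(y'_{n-1},B'_{n-1})$ to $(y_n,B_n)$, the quantity $y-B/4$ grows by at most $s+1$ and ends at a value at most $y_n$. By convexity, each term of the last sum is at most $4(s+1)y_n$.

The bracket in (13) is therefore at least $-8(s+1)\sum y_n$. Since $9s+8\le26$, (10) follows. ∎

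## IV. Performance of the Index Policy

Let $J_N$ be the cost of the index policy with parameter $\varepsilon$. Let $\mathcal E^\pi_N$ and $\mathcal H^\pi_N$ be the energy and holding costs of another policy $\pi$.

**Theorem IV.1.** *The following hold for every system of Section II, every channel sequence, every $N$ and every $\varepsilon\in(0,1]$.*

*(a) If $\pi$ is clairvoyant and faces the rates $(1+\varepsilon)\Lambda_j$, then*
$$J_N\le\mathcal E^\pi_N+\frac{34}{\varepsilon}\mathcal H^\pi_N.$$

*(b) Let $\gamma=\max_j\gamma(f_j)$ and suppose $\varepsilon\le1/\gamma$. If $\pi$ is clairvoyant and faces the rates $\Lambda_j$, then*
$$J_N\le\gamma\,\mathcal E^\pi_N+\frac{68}{\varepsilon}\mathcal H^\pi_N+2\varepsilon NC_\Sigma.$$

*(c) If $\pi$ in (b) is offline instead, then*
$$J_N\le\gamma\,\mathcal E^\pi_N+\frac{84}{\varepsilon}\mathcal H^\pi_N+\frac{10}{\varepsilon}NC_\Sigma.$$

*Proof.* Put $t=1$ in (a), and $t=s$ in (b) and (c). Then $\pi$ faces the rates $\lambda_j=s\Lambda_j/t$. Run $\pi$ on the same channel sequence, with arrivals and randomization independent of those of the index policy. Mark its variables with a star.

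For each user, the numbers
$$y_n=\frac t\Lambda\mathbb E[X^*_n],\qquad z_n=\frac t\Lambda\mathbb E[Z^*_n],\qquad d_n=\frac t\Lambda\mathbb E[\Delta^*_n],\qquad y'_n=y_n-z_n$$
satisfy the hypotheses of Lemma III.4. This follows by taking expectations in (1).

In slot $n$, at most one user has $Z^{*j}_n\ge1$. For that user, apply (7) and take $z=tZ_n^{*j}$ in (5). Since $g_n\ge0$ in any case, independence gives
$$\mathbb E[g_n]\ge\sum_j\Big\{\frac{C_j}\varepsilon\Big(\Lambda_jz^j_n\,\mathbb E[P_n'^j]-\frac2{\Lambda_j}\mathbb E\big[((tZ^{*j}_n-1)^+)^2\big]\Big)-\mathbb E[\mu^j_nf_j(tZ^{*j}_n)]\Big\}.$$
Combine this with (8) and sum over $n$. Then apply (10) and the bound $\mathbb E[X_n]\le\Lambda\mathbb E[a_n]$. The result is
$$J_N\le\sum_{n,j}\mathbb E[\mu^j_nf_j(tZ^{*j}_n)]+\sum_{n,j}\frac{C_j}\varepsilon\,\mathbb E\Big[26tX^{*j}_n+\frac{tM_j\Delta^{*j}_n+2((tZ^{*j}_n-1)^+)^2}{\Lambda_j}\Big]. \tag{14}$$

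For an integer $Z\ge1$, expand $(t(Z-1)+(t-1))^2$ and use $2(t-1)\le t$. This gives
$$((tZ-1)^+)^2\le t^2Z(Z-1)+(t-1)^2Z,$$
which also holds for $Z=0$. Further, $\sum_n\mathbb E[Z_n^{*j}]\le\lambda_jN$. So user $j$ contributes to the second sum in (14) at most
$$\frac{C_j}\varepsilon\Big(26t\sum_n\mathbb E[X^{*j}_n]+\frac{4t^2}{\Lambda_j}\mathbb E[\Pi^{*j}]+2(t-1)^2\frac{\lambda_j}{\Lambda_j}N\Big).$$

In (a), we have $t=1$ and $\lambda_j\le2\Lambda_j$. Lemma III.3 gives the coefficient $26+8=34$.

In (b) and (c), we have $\lambda_j=\Lambda_j$, and $f_j(tZ)\le\gamma f_j(Z)$ by (3). The first bound of Lemma III.3 gives the coefficient $52+16=68$ and the additive term $2\varepsilon NC_j$. The second gives $52+32=84$ and the additive term $(8+2\varepsilon^2)NC_j/\varepsilon$. ∎

**Corollary IV.1.** *Suppose $\gamma=\max_j\gamma(f_j)<\infty$ and $\Lambda_j\ge1$ for all $j$. Then the index policy with $\varepsilon=1/\gamma$ costs at most $100\gamma$ times as much as any offline policy facing the same rates.*

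*Proof.* Since $X^{*j}_n\ge K^{*j}_n\wedge1$, we have $\mathcal H^\pi_N\ge(1-e^{-1})NC_\Sigma$. Apply Theorem IV.1(c), noting that $84+10/(1-e^{-1})<100$. ∎

## V. The Optimal Competitive Ratio

### A. A Hard Channel

Fix a real $\theta\ge640$, an integer $z_0\ge1$, an even integer $G\ge\theta$ and an integer $T\ge\theta$. Put $R=Tz_0$. A *round* consists of $GT$ slots.

The users have $C_j=1$ and are divided into $G$ classes. Each class receives on average $R/(1+2/\theta)$ packets per round. Its members share a channel state, which is either *good* or *bad*. We assume that each class is a single user, or else that $z_0=1$.

When a user with a good channel sends $Z$ packets, we call $Z\wedge z_0$ of them *regular*. All other packets sent or dropped are *excess*. Long-run averages below are upper limits of expected time averages.

**Lemma V.1.** *For every online policy there is a deterministic sequence of good and bad states with the following properties.*

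*(i) If the policy has long-run average excess at most $2z_0/\theta$ per slot, then its long-run average holding cost is at least $\theta GR/320$.*

*(ii) Suppose the rates are multiplied by $1+\eta$, with $\eta\le1/\theta$. Some clairvoyant policy sends only regular packets and has expected holding cost at most $3GR$ in every slot.*

*Proof.* Let $x_k\in\mathbb R_+^G$ be the expected class backlogs of the online policy after round $k$, with $x_0=0$. To define round $k+1$, sort the classes by $x_k$. Pair the first with the second, the third with the fourth, and so on. Each pair gets two consecutive blocks of $T$ slots, during which all other classes are bad.

In the first block both classes of the pair are good. One of them, say $i$, transmits in an expected fraction $1-q\le1/2$ of these slots. Its partner $l$ then transmits in an expected fraction at most $q$. In the second block only $l$ is good. Since the policy is online, all these expectations depend only on channel states already fixed. The sequence is therefore well defined and deterministic.

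*(i)* The expected number of regular departures is at most $(1-q)R$ for class $i$ and at most $(1+q)R$ for class $l$. Set $h^i=qR$ and $h^l=-qR$. For every class $c$,
$$x^c_{k+1}\ge x^c_k+h^c-2R/\theta-w^c_k, \tag{15}$$
where $w^c_k$ is its expected excess in the round. Note that $R/2\le|h^c|\le R$.

Let $r=\theta R/80$, and define
$$\varphi(x)=\int_{-\infty}^x\Big(\frac{(u+R)^+}{r}\wedge1\Big)du,\qquad \Phi_k=\sum_c\varphi(x^c_k).$$
The function $\varphi$ is convex, nondecreasing and 1-Lipschitz. The pairs are adjacent in sorted order and $0\le\varphi'\le1$. Hence $\sum_ch^c\varphi'(x^c_k)\ge-R$.

If $x^c_k\le r-2R$, then $\varphi$ is quadratic between $x^c_k$ and $x^c_k+h^c$. Its second-order term there is at least $R^2/(8r)=10R/\theta$. At least $G-\|x_k\|_1/(r-2R)$ classes are of this kind. By (15),
$$\Phi_{k+1}-\Phi_k\ge\frac{10R}\theta\Big(G-\frac{\|x_k\|_1}{r-2R}\Big)-R-\frac{2GR}\theta-\sum_cw^c_k. \tag{16}$$

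Let $\bar H$ be the long-run average holding cost, which we may assume finite. The mean number of arrivals in a round is at most $GR$. So $\|x_k\|_1$ exceeds the expected backlog in any slot of round $k$ by at most $GR$. The long-run average of $\|x_k\|_1$ is thus at most $\bar H+GR$. Since $0\le\Phi_k\le\|x_k\|_1+GR$, it follows that $\liminf_k\Phi_k/k=0$.

By hypothesis, the long-run average of $\sum_cw_k^c$ is at most $2GR/\theta$. Averaging (16) and using $G\ge\theta$, we get
$$\frac{10R}\theta\Big(G-\frac{\bar H+GR}{r-2R}\Big)\le\frac{5GR}\theta.$$
Hence $\bar H\ge GR(\theta/160-2)\ge\theta GR/320$.

*(ii)* Give the first block of each pair to $i$ and the second to $l$. Serve only packets that arrived in earlier rounds, up to $z_0$ per slot. Every class can then send $R$ regular packets per round.

The number of eligible packets that a class has left over is at most the solution of $U_{k+1}=(U_k+Y_k-R)^+$, started at zero. Here the $Y_k$ are i.i.d. Poisson with mean at most
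$$R\,\frac{1+1/\theta}{1+2/\theta}\le R-\frac{R}{2\theta}.$$
Kingman's bound [20] gives
$$\mathbb E[U_k]\le\frac{\operatorname{Var}Y_1}{2(R-\mathbb E[Y_1])}\le\theta\le R.$$
The backlog of a class in any slot is at most one such leftover plus the arrivals of two rounds. Its mean is at most $3R$. ∎

### B. The Main Theorem

**Theorem V.1.** *Let $f$ be any energy function as in Section II, let $\eta\in[0,1]$ and let $b\in[0,\infty)$. With $1/0=\infty$, put*
$$\Gamma=\min\{1/\eta,\ \max(\gamma(f),1/b)\}.$$
*Then*
$$\frac{\Gamma}{10240}\le\rho(f,\eta,b)\le136\,\Gamma.$$

*Proof.* For the upper bound we may assume $\Gamma<\infty$. If $\Gamma=1/\eta$, use Theorem IV.1(a) with $\varepsilon=\eta$. Otherwise use Theorem IV.1(b) with $\varepsilon=1/(2\Gamma)$. Then $\varepsilon\le1/\gamma(f)$ and $2\varepsilon\le b$, and (2) follows from $J^*_N(0)\le J^*_N(\eta)$.

For the lower bound, first take one user with an infinite buffer, and $N=1$. Then $J_1\ge C\Lambda$ and $J_1^*(\eta)\le2C\Lambda$. Letting $\Lambda\to\infty$ gives $\rho\ge1/2$. This settles the case $\Gamma<2560$.

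Otherwise put $\theta=\Gamma/4$, or take any $\theta\ge640$ if $\Gamma=\infty$. Then $\eta\le1/\theta$. Moreover, either $\theta<\gamma(f)$ or $b\le1/(4\theta)$.

We apply Lemma V.1 with $T\ge\max(\theta,b)$, and with $z_0$ chosen below. The good state is $\mu=GR/f(z_0)$. By part (ii),
$$J^*_N(\eta)\le4GRN. \tag{17}$$
Let $\omega=\theta(\theta-1)GR/z_0$. Choose the bad state so large that $\mu f(1)\ge\omega$. By convexity, every packet sent in the bad state then costs at least $\omega$.

Let $\bar J$ be the long-run average cost of an online policy on its hard channel. We show in both cases that
$$\bar J\ge\theta GR/320\qquad\text{and}\qquad bL\le\theta GR/640. \tag{18}$$
To prove the first inequality, suppose that it fails. Then $\bar J/\omega\le z_0/(2\theta)$.

*Case 1: $\theta<\gamma(f)$.* Choose an integer $z_0$ with $f((1+1/\theta)z_0)>\theta f(z_0)$. Let each class be one user with an infinite buffer. For $z\ge(1+1/\theta)z_0$, convexity gives
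$$f(z)\ge(z-z_0)\,\frac{\theta(\theta-1)f(z_0)}{z_0}.$$
So a slot in which energy $e$ is spent has excess at most $z_0/\theta+e/\omega$. The average excess is then at most $2z_0/\theta$, contradicting Lemma V.1(i). Also $bL=bG\le GR\le\theta GR/640$.

*Case 2: $b\le1/(4\theta)$.* Take $z_0=1$. Let each class consist of $\lceil\theta^2R/320\rceil$ users with a common rate $\Lambda$ and infinite buffers. The total rate is less than one, so
$$\Lambda\le\frac1L\le\frac{320}{\theta^2GR}.$$
Since $(Z-1)^+\le Z(Z-1)/2$ for integers $Z\ge0$, Lemma III.3 bounds the average excess sent in good states by $\Lambda\bar J\le1/\theta$. The average excess sent in bad states is at most $\bar J/\omega\le1/(2\theta)$. This again contradicts Lemma V.1(i). Also $L\le\theta^2GR/160$, so $bL\le\theta GR/640$.

Thus (18) holds. Substituting (17) and (18) into (2) gives
$$\theta GR/320\le4cGR+\theta GR/640,$$
that is, $c\ge\theta/2560$. The choice of $\theta$ completes the proof. ∎

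For $\Gamma\ge2560$, the lower bound uses only identical users, two channel states and the long-run average cost.

## VI. Conclusions

For Poisson traffic and arbitrary fading, we have found the order of the best competitive ratio for energy plus holding cost, for every convex energy function. An online scheduler must make up for its wrong guesses about the channel, and the formula for $\Gamma$ shows how it can. It can use spare capacity. Failing that, it must enlarge its batches. This costs energy, measured by $\gamma(f)$, and it requires packets to accumulate, measured by $b$. One explicit index policy attains the optimal order in all cases.

Several questions remain. The constants in Theorem V.1 are far apart, and the exact ratio is unknown even for quadratic energy. The lower bound concerns schedulers without a channel model, so it does not limit what can be achieved with a known Markov law. Finally, the policy needs the arrival rates and keeps the stamps of dropped packets until the pointer passes them. It would be useful to remove these requirements and to treat bursty traffic.
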